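\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}

\title{Spiraling trajectories of a proximal-gradient dynamical system with hidden acceleration: a step size threshold for Thom's gradient conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and Csetnek proved convergence, under a Kurdyka-\L{}ojasiewicz assumption and a condition on the positive parameters $a,b,\gamma$, for bounded trajectories of
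\[
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0,
\end{array}\right.
\]
where $f$ is convex and $\nabla\Phi$ is $L$-Lipschitz continuous. We show that their theorem cannot be strengthened to convergence in direction, as in Thom's gradient conjecture, even for semi-algebraic strongly convex problems. Whenever $b\neq1$ and $\gamma L>|1-\frac{a}{1-b}|$, we construct such a problem in $\R^6$, with $\Phi$ quadratic, for which a trajectory spirals exponentially fast into the minimizer. For $a+b=1$ this covers every step size. In dimension $6(d+1)$ the direction of approach can follow, after a change of time, any bounded orbit of a prescribed polynomial vector field on $\R^d$. For $a+b<1$ the bound on $\gamma L$ cannot be lowered: below it, for semi-algebraic $f$ and $\Phi$, a nonconstant convergent trajectory has a limiting direction if $\Phi$ is quadratic or the convergence is exponential.

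\section{Introduction}

We first recall the results that lead to our question.

Alvarez, Attouch, Bolte and Redont \cite{aabr} rewrote an inertial system with Hessian driven damping as a first order system with one additional variable, and introduced a projected version of it. Bo\c t and Csetnek \cite{bc} replaced the projection by a proximal operator and studied
\begin{equation}\label{dyn}
\left\{\begin{array}{l}
\dot x(t)+x(t)=\prox_{\gamma f}\big[x(t)-\gamma\nabla\Phi(x(t))-ax(t)-by(t)\big],\\
\dot y(t)+ax(t)+by(t)=0
\end{array}\right.
\end{equation}
as a method for minimizing $f+\Phi$. Here $a,b,\gamma>0$, the function $f:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\Phi:\R^n\to\R$ has an $L$-Lipschitz continuous gradient. They assume that $f+\Phi$ is bounded from below, that
\begin{equation}\label{param}
\left\{\begin{array}{l}
2\gamma L(|1-a|+\gamma L)+|1-a|+\gamma L+b\gamma L<1,\\
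ab+\frac a2+\frac12a|1-a|+\frac12\gamma aL+\frac12\gamma abL<b,
\end{array}\right.
\end{equation}
and that the regularization
\[
H(u,v,w)=(f+\Phi)(u)+\tfrac1{2\gamma}\|u-v\|^2+\tfrac1{2\gamma a}\|av+bw\|^2
\]
has the Kurdyka-\L{}ojasiewicz property. Then every bounded trajectory has finite length and converges to an equilibrium, exponentially fast if the \L{}ojasiewicz exponent of $H$ is $\frac12$.

For gradient flows, the next statement after finite length is Thom's gradient conjecture: a trajectory $w$ converging to $\ol w$ has a limiting direction, that is, its secants $(w(t)-\ol w)/\|w(t)-\ol w\|$ converge. It was proved by Kurdyka, Mostowski and Parusi\'nski \cite{kmp} for analytic potentials and by Kurdyka and Parusi\'nski \cite{kp} for semi-algebraic $C^1$ potentials, among others. Recent preprints extend it to all o-minimal structures \cite{djk} and to the stronger property of non-oscillation \cite{no1,no2}. Choi and Hung \cite{ch} treat nonlinear evolution equations. The counterexamples closest to ours use convex potentials that are not semi-algebraic \cite{dls,bp,dhl}, or a Riemannian metric that degenerates at the limit point \cite{gr}.

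There are good reasons to expect the conjecture to hold for \eqref{dyn}. Inertial systems oscillate when they are underdamped, but the linearization of \eqref{dyn}, when $f$ and $\Phi$ are $C^2$, has only real eigenvalues. Moreover, for $f=0$ the system is a gradient flow for a constant metric, so that \cite{kmp,kp} apply for all $a,b,\gamma>0$ (see Remark \ref{real}).

We show that the conjecture nevertheless fails for \eqref{dyn}. The relevant quantity is
\[
\kappa:=1-\frac a{1-b}\qquad(b\ne1).
\]
\begin{itemize}
\item If $\gamma L>|\kappa|$, there is a semi-algebraic strongly convex problem in $\R^6$ with a trajectory that spirals into the minimizer (Theorem \ref{spiral}). In higher dimensions the secants can reproduce any bounded orbit of a polynomial vector field, for instance a chaotic one (Theorem \ref{univ}).
\item If $a+b<1$ and $\gamma L<\kappa$, and if $f$ and $\Phi$ are semi-algebraic, then the secants of a nonconstant convergent trajectory have a limit, provided that $\Phi$ is quadratic or the convergence is exponential (Theorem \ref{pos}).
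\end{itemize}
Both cases occur under \eqref{param} (Corollary \ref{cor}). We know of no earlier counterexample for proximal-gradient dynamics with semi-algebraic data. The additional variable $y$ matters here. Without it the threshold is $\gamma L=1$, whereas with it the threshold vanishes on the line $a+b=1$.

The construction has three steps. The substitution $x=e^{-t}p$ turns \eqref{dyn}, up to a small memory term, into a gradient flow for a scalar product which can be made \emph{indefinite} when $\gamma L>|\kappa|$. We then build a convex potential for which this flow contains a prescribed vector field. Finally, we take the memory term into account by the classical Lyapunov-Perron method. Realizing prescribed dynamics inside a restricted class of equations is an idea familiar from \cite{pol,tao}. The positive result uses the interpretation of forward-backward dynamics as a gradient flow of an envelope function \cite{stp,hj}, a homogeneous quotient in the spirit of \cite{kmp}, and the usual device of absorbing a decaying error into the energy \cite{cj}.

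\section{Preliminaries}

The assumptions on $a,b,\gamma,f,\Phi$ stated after \eqref{dyn} are in force throughout. Condition \eqref{param} is used only where it is mentioned. We will need the following facts (see \cite{bauschke}): $\prox_{\gamma f}$ is nonexpansive, it is the gradient of the convex function $\frac12\|\cdot\|^2-\min_u\{\gamma f(u)+\frac12\|u-\cdot\|^2\}$, and
\begin{equation}\label{prox}
z=\prox_{\gamma f}(u)\iff u-z\in\gamma\partial f(z).
\end{equation}
In particular \eqref{dyn} is given by a globally Lipschitz vector field, so its solutions are unique and exist for all real times. For the basic properties of semi-algebraic sets we refer to \cite{bcr}.

\begin{lemma}\label{known}
Let $\Psi$ be a semi-algebraic $C^1$ function on an open subset of $\R^N$.
\begin{itemize}
\item[(a)] {\rm(\L{}ojasiewicz inequality, see \cite{kur})} For every compact subset $K$ of its domain and every $c\in\Psi(K)$ there are $C>0$ and $\theta\in[\frac12,1)$ such that $|\Psi-c|^\theta\le C\|\nabla\Psi\|$ at all points of $K$ where $|\Psi-c|$ is small enough.
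\item[(b)] {\rm(\cite{kp})} If a solution of $\dot w=-\nabla\Psi(w)$ converges to a point $\ol w$ of the domain without reaching it, then $(w(t)-\ol w)/\|w(t)-\ol w\|$ converges.
\end{itemize}
\end{lemma}

\begin{lemma}\label{hom}
Let $\psi:\R^N\to\R$ be semi-algebraic with Lipschitz continuous gradient, $\psi(0)=0$ and $\nabla\psi(0)=0$. Then $\psi_0(w):=\lim_{s\downarrow0}s^{-2}\psi(sw)$ exists, is semi-algebraic and positively homogeneous of degree two, and has a Lipschitz continuous gradient. For some $\nu>0$ we have $\nabla\psi(w)-\nabla\psi_0(w)=O(\|w\|^{1+\nu})$ as $w\to0$. If $\psi$ is convex or strongly convex, then so is $\psi_0$.
\end{lemma}

\begin{proof}
For fixed $w$ the map $s\mapsto s^{-1}\nabla\psi(sw)$ is bounded and semi-algebraic, hence it has a limit as $s\downarrow0$. These maps have a common Lipschitz constant in $w$, so the convergence is locally uniform. Therefore $\psi_0$ exists, its gradient is this limit, and it has the stated structural properties. The semi-algebraic function $s\mapsto\max_{\|w\|=1}\|s^{-1}\nabla\psi(sw)-\nabla\psi_0(w)\|$ tends to zero, so it is $O(s^\nu)$ for some $\nu>0$.
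\end{proof}

For $\varrho>0$ and $\tau_0\ge0$, let $\mathcal B$ be the Banach space of continuous vector-valued functions on $[\tau_0,+\infty)$ for which $\|Z\|_\varrho:=\sup_{\tau\ge\tau_0}e^{\varrho(\tau-\tau_0)}\|Z(\tau)\|$ is finite. The following lemma is standard (see \cite{cop}).

\begin{lemma}\label{green}
Let $N$ be a real square matrix without eigenvalues of real part $-\varrho$. There is $C_0\ge1$, independent of $\tau_0$, and a linear operator $\mathcal K$ on $\mathcal B$ of norm at most $C_0$, such that $Z=\mathcal K\varphi$ solves $dZ/d\tau=NZ+\varphi$ for every $\varphi\in\mathcal B$.
\end{lemma}

\begin{proof}
Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues with real part smaller and larger than $-\varrho$, respectively. Take
\[
\mathcal K\varphi(\tau)=\int_{\tau_0}^\tau e^{(\tau-\tau')N}\Pi_-\varphi(\tau')\,d\tau'-\int_\tau^{+\infty}e^{(\tau-\tau')N}\Pi_+\varphi(\tau')\,d\tau'.\qedhere
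\]
\end{proof}

\section{Asymptotic analysis}

\subsection{Trajectories without a limiting direction}

All our examples belong to the following class.

\begin{definition}
We call $(f,\Phi)$ a \emph{model pair} if $f$ is real-valued, convex and semi-algebraic, $\Phi$ is a quadratic form with $L$-Lipschitz continuous gradient, and $f+\Phi$ is strongly convex with minimizer $0$.
\end{definition}

For a model pair the function $H$ is strongly convex, hence it satisfies the \L{}ojasiewicz inequality with exponent $\frac12$.

Let $\Sigma=\{\sigma=(\sigma_0,\dots,\sigma_d)\in\R^{d+1}:\|\sigma\|=1,\ \sigma_0>0\}$ be the open hemisphere with pole $o=(1,0,\dots,0)$. We parametrize it by
\[
\pi(\vartheta)=\frac{(1,\vartheta)}{\sqrt{1+\|\vartheta\|^2}},\qquad\vartheta\in\R^d.
\]
For $k\geq d+1$ we identify $\R^{d+1}$ with the span of the first $d+1$ coordinate vectors of $\R^k$. The derivative of a map $A$ on $\Sigma$ along a tangent vector $u$ is denoted by $dA[u]$.

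\begin{definition}
An \emph{admissible family} consists of maps $A,B:\Sigma\to\R^k$ and a tangent vector field $v$ on $\Sigma$, depending on a parameter $\varepsilon\in\R$, with the following properties. They are $C^\infty$ and semi-algebraic in $(\varepsilon,\sigma)$. For $\varepsilon=0$ we have $A(\sigma)=B(\sigma)=\sigma$ and $v=0$. For all $\varepsilon$ and all tangent vectors $u,u'$ at a point of $\Sigma$,
\begin{equation}\label{adm}
\ip AB=1,\qquad \ip{dA[u]}B=\ip vu,\qquad \ip{dA[u]}{dB[u']}+\ip{dA[u']}{dB[u]}=2\ip u{u'}.
\end{equation}
To such a family we associate $\eta:=2\|v\|^2/(1+\|v\|^2)$ and $V:=(2-\eta)v$.
\end{definition}

Notice that $\ip vV=\eta$ and, by differentiating the first identity, $\ip A{dB[u]}=-\ip vu$.

We begin by constructing a convex potential. We write points of $\R^k\times\R^k$ as $X=(\alpha,\beta)$ and set $X_0=(o,o)$.

\begin{lemma}\label{pot}
For every admissible family there are convex, lower semicontinuous and semi-algebraic functions $G=G_\varepsilon:\R^k\times\R^k\to[0,+\infty]$ with $G(0)=0$ such that:
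\begin{itemize}
\item[(a)] $G(\lambda\alpha,\mu\beta)=\lambda^{-1}\mu^3G(\alpha,\beta)$ for all $\lambda,\mu>0$;
\item[(b)] $(\varepsilon,X)\mapsto G_\varepsilon(X)$ is finite and $C^\infty$ near $(0,X_0)$;
\item[(c)] for $(\varepsilon,\sigma)$ near $(0,o)$ it holds, at the point $(A(\sigma),B(\sigma))$,
\[
\nabla_\alpha G=-(1-\eta)B+dB[V],\qquad\nabla_\beta G=(3-\eta)A+dA[V].
\]
\end{itemize}
\end{lemma}

\begin{proof}
Define $\chi(q_1,q_2)=\max\{q_2,0\}^3/q_1$ for $q_1>0$, $\chi(0,q_2)=0$ for $q_2\le0$, and $\chi=+\infty$ elsewhere. For $q_1,q_2>0$ the Hessian of $\chi$ has positive diagonal entries and determinant $3q_2^4/q_1^4$. So $\chi$ is the lower semicontinuous extension of a $C^2$ convex function on the half-plane $q_1>0$, and is convex. Put
\[
P=\tfrac13\big((3-\eta)A+dA[V]\big),\qquad Q=(1-\eta)B-dB[V],
\]
and
\[
G(\alpha,\beta)=\sup_{\|\vartheta\|\le1/2}\psi(\vartheta),\qquad
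\psi(\vartheta):=\chi\big(\ip{Q(\pi(\vartheta))}\alpha,\ip{P(\pi(\vartheta))}\beta\big).
\]
This function is nonnegative, convex, lower semicontinuous and semi-algebraic. It vanishes at $0$ and satisfies (a).

For $(\varepsilon,X)=(0,X_0)$ we have $P(\sigma)=Q(\sigma)=\sigma$ and $\psi(\vartheta)=(1+\|\vartheta\|^2)^{-1}$. The Hessian of this function is negative definite for $\|\vartheta\|\le\frac12$. Hence, for $(\varepsilon,X)$ near $(0,X_0)$, both arguments of $\chi$ are positive and $\psi$ is smooth with negative definite Hessian on that ball. By the implicit function theorem $\psi$ has a critical point near $0$ which depends smoothly on $(\varepsilon,X)$. It is the only critical point in the ball and it is the maximizer. This proves (b).

From \eqref{adm} we obtain the identities on $\Sigma$
\[
\ip PB=\tfrac13(3-\eta+\eta)=1,\qquad\ip QA=1-\eta+\eta=1,
\]
and, for every tangent vector $u$,
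\[
3\ip P{dB[u]}-\ip Q{dA[u]}=-(4-2\eta)\ip vu+2\ip Vu=0.
\]
Differentiating the first two identities and using the third gives $3\ip{dP[u]}B-\ip{dQ[u]}A=0$. Thus, for $X=(A(\sigma),B(\sigma))$, the point $\pi^{-1}(\sigma)$ is critical for $\psi$, and both arguments of $\chi$ are equal to $1$ there. It is therefore the maximizer, and the chain rule yields $\nabla_\alpha G=-Q(\sigma)$ and $\nabla_\beta G=3P(\sigma)$, which is (c).
\end{proof}

To a solution $\sigma:[0,+\infty)\to\Sigma$ of $d\sigma/d\tau=V(\sigma)$ we attach two scales, their ratio and a new time:
\begin{equation}\label{scales}
\lambda(\tau)=e^{\int_0^\tau(3-\eta)},\qquad\mu(\tau)=e^{-\int_0^\tau(1-\eta)},\qquad s=\frac\mu\lambda,\qquad t(\tau)=\int_0^\tau s^{-2}.
\end{equation}
Here $\eta$ is evaluated along $\sigma$. If $\eta\le\frac18$, then
\begin{equation}\label{growth}
e^{23\tau/8}\le\lambda\le e^{3\tau},\qquad e^{15\tau/2}\le s^{-2}\le e^{8\tau}.
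\end{equation}
In particular the inverse function $\tau(t)$ lies between two positive multiples of $\log t$ for large $t$. We regard every function of $\tau$ also as a function of $t$, and reserve the dot for $d/dt=s^2\,d/d\tau$.

The next lemma shows that orbits of $V$ are followed by true trajectories of \eqref{dyn}.

\begin{lemma}\label{shadow}
Suppose that $b\ne1$ and $\gamma L>|\kappa|$, and consider an admissible family. There are $\varepsilon_1>0$ and a neighborhood $U$ of $o$ in $\Sigma$ such that, for each $\varepsilon\in(0,\varepsilon_1)$, we have $\eta\le\frac18$ on $U$ and there is a model pair on $\R^k\times\R^k$ with the following property. For every solution $\sigma:[0,+\infty)\to U$ of $d\sigma/d\tau=V(\sigma)$, the system \eqref{dyn} has a trajectory with
\begin{equation}\label{asx}
x(t)=e^{-t}\lambda(\tau(t))\Big[\big(0,A(\sigma(\tau(t)))\big)+o(1)\Big]
\end{equation}
and
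\begin{equation}\label{asy}
y(t)=\frac a{1-b}x(t)+o(\|x(t)\|),\qquad\dot x(t)=-x(t)+o(\|x(t)\|),\qquad t^{1/4}\le e^t\|x(t)\|\le t^{1/2}
\end{equation}
as $t\to+\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the model pair.} Let $S(x^1,x^2)=(x^2,x^1)$ be the exchange of the two factors of $\R^k\times\R^k$. Fix $\delta\in(0,\gamma L-|\kappa|]$, set $m=\gamma(L+1)$, take $G=G_\varepsilon$ from Lemma \ref{pot} and define
\begin{equation}\label{pair}
\gamma\Phi(x)=\frac\kappa2\|x\|^2-\frac\delta2\ip{Sx}x,\qquad
\gamma f(z)=\max_{\|\zeta\|\le1}\Big\{\ip\zeta z-\frac1\delta G(\zeta)\Big\}+\frac m2\|z\|^2.
\end{equation}
The Hessian of $\gamma\Phi$ has eigenvalues $\kappa\pm\delta$, so $\nabla\Phi$ is $L$-Lipschitz continuous. The maximum in \eqref{pair} is a real-valued, nonnegative, convex and semi-algebraic function of $z$ that vanishes at $0$. Since $m>\gamma L$, the pair $(f,\Phi)$ is a model pair.

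\emph{Step 2: elimination of $y$.} For functions $\varphi$ on a half-line $[t_0,+\infty)$ put
\[
\mathcal R\varphi(t)=
\begin{cases}
\dfrac{ab}{1-b}\displaystyle\int_t^{+\infty}e^{-(1-b)(t'-t)}\varphi(t')\,dt'&\text{if }b<1,\\[2ex]
\dfrac{ab}{b-1}\displaystyle\int_{t_0}^te^{-(b-1)(t-t')}\varphi(t')\,dt'&\text{if }b>1,
\end{cases}
\qquad
\mathcal L\varphi=\frac{(1+m)\varphi+\mathcal R\varphi}\delta.
\]
In both cases $r=\mathcal R\varphi$ solves $\dot r=(1-b)r-\frac{ab}{1-b}\varphi$. Suppose that $p$ is a $C^1$ function with bounded derivative which satisfies
\begin{equation}\label{red}
\dot p=\nabla G(Sp-\mathcal L\dot p),
\end{equation}
and that $\zeta:=\delta e^{-t}(Sp-\mathcal L\dot p)$ tends to zero. We claim that
\begin{equation}\label{xy}
x=e^{-t}p,\qquad y=e^{-t}\Big(\frac a{1-b}p+\frac1b\mathcal R\dot p\Big)
\end{equation}
solves \eqref{dyn} for large $t$.

Indeed, differentiation gives $-\dot y=e^{-t}\big(\frac a{1-b}p+\mathcal R\dot p\big)=ax+by$. Let $z:=\dot x+x=e^{-t}\dot p$. By the definition of $\kappa$,
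\[
x-\gamma\nabla\Phi(x)-ax-by=e^{-t}(\delta Sp-\mathcal R\dot p)=\zeta+(1+m)z.
\]
Since $G$ is positively homogeneous of degree two, \eqref{red} says that $z=\delta^{-1}\nabla G(\zeta)$. As soon as $\|\zeta\|<1$, the convexity of $G$ shows that $\zeta$ attains the maximum in \eqref{pair}. Hence $\zeta+mz\in\gamma\partial f(z)$, and the claim follows from \eqref{prox}. The solution then extends backward to $t=0$.

\emph{Step 3: choice of the constants.} Let
\[
M_0=\nabla^2G_0(X_0),\qquad D_0=\diag(-3I,I),\qquad N=D_0+SM_0.
\]
Choose $\varrho\in(0,1)$ such that no eigenvalue of $N$ has real part $-\varrho$, and let $C_0$ be as in Lemma \ref{green}. We can find $\delta_0\in(0,\frac12)$, $\varepsilon_1>0$ and $U$ such that, for $0<\varepsilon<\varepsilon_1$, $\sigma\in U$ and $\|X-X_0\|\le2\delta_0$, Lemma \ref{pot}(c) holds, $G$ is smooth near $X$, and
\begin{equation}\label{small}
\|\nabla^2G(X)-M_0\|\le\frac1{8C_0},\qquad\eta(\sigma)\le\frac1{8C_0},\qquad\|(A(\sigma),B(\sigma))-X_0\|\le\delta_0.
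\end{equation}
On this ball $\nabla G$ is Lipschitz continuous with constant $C_1:=\|M_0\|+1$.

Now fix $\varepsilon$ and the orbit $\sigma$. Set
\[
D(\tau)=\diag\big(-(3-\eta)I,(1-\eta)I\big),\qquad X_*(\tau)=\big(A(\sigma(\tau)),B(\sigma(\tau))\big).
\]
Lemma \ref{pot}(c) means precisely that
\begin{equation}\label{ref}
\frac{dX_*}{d\tau}=DX_*+S\nabla G(X_*).
\end{equation}

\emph{Step 4: the memory term is small.} Let $\tau_0$ be large and $t_0=t(\tau_0)$. Each of the weights $\varpi=\mu s$ and $\varpi=\mu s^2$ satisfies $|\dot\varpi/\varpi|\le9s^2\le|1-b|/2$ on $[t_0,+\infty)$. Hence, for bounded continuous $\varphi$,
\begin{equation}\label{kernel}
\|\mathcal R(\varpi\varphi)(t)\|\le\frac{2ab}{(1-b)^2}\,\varpi(t)\sup\|\varphi\|.
\end{equation}
For bounded continuous $Y=(Y_1,Y_2)$ define
\[
\mathcal MY=\Big(\lambda^{-1}\mathcal L(\mu s^2Y_1),\ \mu^{-1}\mathcal L(\mu sY_2)\Big).
\]
We have $\lambda^{-1}\mu s^2=s^3\le s$ and $s(\tau)\le s(\tau_0)e^{-3(\tau-\tau_0)}$. So \eqref{kernel} gives, with $C_2$ independent of $\tau_0$,
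\begin{equation}\label{mem}
\|\mathcal MY\|_\varrho\le C_2\,s(\tau_0)\sup\|Y\|.
\end{equation}

\emph{Step 5: a fixed point.} Let $\Lambda=4C_0C_1$ and equip $\mathcal B\times\mathcal B$ with the norm $\|Z\|_\varrho+\Lambda\|E\|_\varrho$. On the closed ball of radius $\delta_0$ consider the map
\[
(Z,E)\mapsto\big(\mathcal K\varphi(Z,E),\ \mathcal M\nabla G(X_*+Z-E)\big),
\]
where
\[
\varphi(Z,E)=(D-D_0)Z+S\big[\nabla G(X_*+Z-E)-\nabla G(X_*)-M_0Z\big].
\]
All the arguments of $\nabla G$ lie within distance $2\delta_0$ of $X_0$. By \eqref{small}, $\varphi$ is pointwise Lipschitz continuous with constant $1/(4C_0)$ in $Z$ and with constant $C_1$ in $E$, and $\varphi(0,0)=0$. So the first component of the map has Lipschitz constant at most $\frac14$. By \eqref{mem}, the second component contributes at most $\Lambda C_1C_2s(\tau_0)$ to the Lipschitz constant, and the image of $(0,0)$ has norm at most $\Lambda C_2s(\tau_0)\sup\|\nabla G(X_*)\|$. For large $\tau_0$ these two numbers are at most $\frac14$ and $\delta_0/2$, respectively. The map is then a contraction of the ball into itself.

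Let $(Z,E)$ be its fixed point, and put $X=(X_1,X_2)=X_*+Z$ and $Y=\nabla G(X-E)$. In view of \eqref{ref},
\begin{equation}\label{fixed}
\frac{dX}{d\tau}=DX+SY,\qquad E=\mathcal MY,\qquad X-X_*\to0.
\end{equation}

\emph{Step 6: conclusion.} Set $p=(\mu X_2,\lambda X_1)$. From \eqref{scales} and \eqref{fixed} we get
\[
\dot p=(\mu s^2Y_1,\ \mu sY_2),\qquad Sp-\mathcal L\dot p=\big(\lambda(X_1-E_1),\ \mu(X_2-E_2)\big).
\]
By Lemma \ref{pot}(a), $G$ is differentiable at the latter point, with gradient $(\mu^3\lambda^{-2}Y_1,\ \mu^2\lambda^{-1}Y_2)=\dot p$. Thus \eqref{red} holds. The derivative $\dot p$ is bounded, and $\zeta\to0$ because $\lambda$ grows polynomially in $t$. So \eqref{xy} yields a trajectory of \eqref{dyn}.

Since $p=\lambda(sX_2,X_1)$ and $s\to0$, we obtain \eqref{asx}. Both $\dot p$ and $\mathcal R\dot p$ are $O(\mu s)=O(\lambda s^2)$, while $\frac12\le\|A(\sigma)\|\le\frac32$. This proves the first two relations in \eqref{asy}. The third follows from \eqref{growth}.
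\end{proof}

We can now state the first main result.

\begin{theorem}\label{spiral}
Suppose that $b\ne1$ and $\gamma L>|\kappa|$. There are a model pair on $\R^6$, constants $c_1,c_2,c_3,\rho>0$ and $c_4\in\R$, and a trajectory of \eqref{dyn} satisfying \eqref{asy}, such that
\[
x(t)=c_1e^{-t}t^{c_2}\Big[\big(0,0,0,1,\ \rho\cos(c_3\log t+c_4),\ \rho\sin(c_3\log t+c_4)\big)+o(1)\Big].
\]
In particular $(x,y)$ converges to $(0,0)$ exponentially fast, but the set of limit points of each of
\[
\frac{x(t)}{\|x(t)\|},\qquad\frac{(x(t),y(t))}{\|(x(t),y(t))\|},\qquad\frac{\dot x(t)}{\|\dot x(t)\|}
\]
is a circle, and two coordinates of $x$ change sign infinitely often.
\end{theorem}

\begin{proof}
Take $d=2$, $k=3$, $J(\sigma_0,\sigma_1,\sigma_2)=(0,-\sigma_2,\sigma_1)$ and
\[
A(\sigma)=\sigma,\qquad B(\sigma)=\sigma+\varepsilon J\sigma,\qquad v(\sigma)=\varepsilon J\sigma.
\]
Since $J$ is skew-symmetric, \eqref{adm} holds. Fix $\varepsilon\in(0,\varepsilon_1)$, and fix $\rho>0$ so small that the circle $\pi(\{\|\vartheta\|=\rho\})$ lies in $U$. On this circle $\eta$ is constant, and
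\[
\sigma(\tau)=\pi\big(\rho\cos((2-\eta)\varepsilon\tau),\ \rho\sin((2-\eta)\varepsilon\tau)\big)
\]
is an orbit of $V$. By \eqref{scales}, $\lambda=e^{(3-\eta)\tau}$ and $t=(e^{(8-4\eta)\tau}-1)/(8-4\eta)$. Hence \eqref{asx} gives the expansion, with $c_2=(3-\eta)/(8-4\eta)$ and $c_3=\varepsilon/4$. The remaining assertions follow from it and from \eqref{asy}.
\end{proof}

Rotation is only the simplest of the behaviors that occur.

\begin{theorem}\label{univ}
Suppose that $b\ne1$ and $\gamma L>|\kappa|$. Let $W$ be a polynomial vector field on $\R^d$, let $R>0$ and let $k=3(d+1)$. There are $\varepsilon>0$ and a model pair on $\R^{2k}$ with the following property. For every solution $\xi:[0,+\infty)\to\R^d$ of $\xi'=W(\xi)$ with $\|\xi\|\le R$, there are a trajectory of \eqref{dyn} satisfying \eqref{asy} and an increasing bijection $T$ of $[0,+\infty)$ such that
\[
\lim_{t\to+\infty}\left(\frac{x_{k+1+j}(t)}{x_{k+1}(t)}-\varepsilon\,\xi_j(T(t))\right)=0\qquad(j=1,\dots,d).
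\]
For large $t$, $T(t)$ lies between two positive multiples of $\log t$.
\end{theorem}

\begin{proof}
Fix a positive integer $l>\deg W$. The expression $\varepsilon^lW(\vartheta/\varepsilon)$ is a polynomial in $(\varepsilon,\vartheta)$ that vanishes for $\varepsilon=0$. Define a tangent field $\omega$ on $\Sigma$ by $\omega(\pi(\vartheta))=d\pi(\vartheta)[\varepsilon^lW(\vartheta/\varepsilon)]$, and put
\[
A=(\sigma,\ \varepsilon\sigma,\ \omega),\qquad B=(\sigma,\ \omega,\ -\varepsilon\sigma),\qquad v=2\varepsilon\omega.
\]
Then $\ip AB=1$. Differentiating $\ip\sigma\omega=0$ gives $\ip\sigma{d\omega[u]}=-\ip u\omega$, so
\[
\ip{dA[u]}B=\varepsilon\ip u\omega-\varepsilon\ip{d\omega[u]}\sigma=\ip vu.
\]
Finally,
\[
\ip{dA[u]}{dB[u']}=\ip u{u'}+\varepsilon\ip u{d\omega[u']}-\varepsilon\ip{d\omega[u]}{u'},
\]
and the last two terms together are antisymmetric in $(u,u')$. Hence the family is admissible.

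Choose $\varepsilon\in(0,\varepsilon_1)$ such that $\pi(\vartheta)\in U$ for $\|\vartheta\|\le\varepsilon R$, and take the model pair of Lemma \ref{shadow}. Given $\xi$, let $T_0$ solve
\[
\frac{dT_0}{d\tau}=2\varepsilon^l\Big(2-\eta\big(\pi(\varepsilon\xi(T_0))\big)\Big),\qquad T_0(0)=0.
\]
The right-hand side lies in $[2\varepsilon^l,4\varepsilon^l]$, and $\sigma(\tau)=\pi(\varepsilon\xi(T_0(\tau)))$ is an orbit of $V$ in $U$. The first $d+1$ coordinates of $A(\sigma)$ are those of $\sigma$, and $\sigma_j/\sigma_0=\varepsilon\xi_j(T_0)$ with $\sigma_0$ bounded away from zero. So \eqref{asx} proves the assertion with $T(t)=T_0(\tau(t))$.
\end{proof}

\begin{remark}
Taking for $W$ the Lorenz system, we obtain one strongly convex problem in $\R^{24}$ whose trajectories reproduce all the orbits of the Lorenz attractor in their directions of approach. If $\kappa>0$, choosing $\delta\le\kappa$ in \eqref{pair} makes $\Phi$ convex in both theorems. The initial data in these theorems are chosen by the fixed point argument, and we make no claim about generic initial data.
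\end{remark}

\subsection{Convergence of the secants below the threshold}

Let $(\ol x,\ol y)$ be an equilibrium of \eqref{dyn}. Thus $a\ol x+b\ol y=0$ and $\ol x=\prox_{\gamma f}(\ol x-\gamma\nabla\Phi(\ol x))$. We use the coordinates
\[
w=(w_1,w_2)=\big(x-\ol x,\ \sqrt{b/a}\,(y-\ol y)\big).
\]
Define
\[
h(w)=\tfrac12\|w\|^2-\tfrac12\|\sqrt a\,w_1+\sqrt b\,w_2\|^2-\gamma\big[\Phi(\ol x+w_1)-\Phi(\ol x)-\ip{\nabla\Phi(\ol x)}{w_1}\big],
\]
and let $g$ be the convex function with $g(0)=0$ and
\[
\nabla g(\zeta_1,\zeta_2)=\big(\prox_{\gamma f}(\ol x-\gamma\nabla\Phi(\ol x)+\zeta_1)-\ol x,\ \zeta_2\big).
\]
Both functions have Lipschitz continuous gradients vanishing at $0$, and both are semi-algebraic if $f$ and $\Phi$ are.

\begin{lemma}\label{form}
In these coordinates \eqref{dyn} becomes
\begin{equation}\label{wform}
\dot w+w=\nabla g(\nabla h(w)).
\end{equation}
If $a+b<1$ and $\gamma L<\kappa$, then $h$ is strongly convex.
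\end{lemma}

\begin{proof}
We have $ax+by=aw_1+\sqrt{ab}\,w_2$, and therefore
\begin{align*}
\nabla_{w_1}h&=\big(x-\gamma\nabla\Phi(x)-ax-by\big)-\big(\ol x-\gamma\nabla\Phi(\ol x)\big),\\
\nabla_{w_2}h&=(1-b)w_2-\sqrt{ab}\,w_1=\dot w_2+w_2.
\end{align*}
This gives \eqref{wform}. Moreover, $h$ is the sum of a convex function and the quadratic form
\[
\tfrac12(1-a-\gamma L)\|w_1\|^2-\sqrt{ab}\,\ip{w_1}{w_2}+\tfrac12(1-b)\|w_2\|^2.
\]
For $b<1$ this form is positive definite exactly when $(1-a-\gamma L)(1-b)>ab$, that is, when $\gamma L<\kappa$.
\end{proof}

\begin{remark}\label{real}
If $f$ and $\Phi$ are $C^2$, the linearization of \eqref{wform} is $\nabla^2g\,\nabla^2h-I$. Its spectrum is real for all $a,b,\gamma>0$, since $\nabla^2g$ is positive semidefinite and $\nabla^2h$ is symmetric. If $f=0$, then $\nabla g$ is the identity and \eqref{wform} is the gradient flow of $\frac12\|w\|^2-h(w)$.
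\end{remark}

\begin{theorem}\label{pos}
Suppose that $a+b<1$, that $\gamma L<\kappa$, and that $f$ and $\Phi$ are semi-algebraic. Let $(x,y)$ be a nonconstant trajectory of \eqref{dyn} that converges to $(\ol x,\ol y)$. Then the secants
\[
\frac{(x(t)-\ol x,\ y(t)-\ol y)}{\|(x(t)-\ol x,\ y(t)-\ol y)\|}
\]
converge in each of the following cases:
\begin{itemize}
\item[(a)] $\Phi$ is a polynomial of degree at most two;
\item[(b)] the trajectory converges exponentially fast. In this case the secants form a curve of finite length.
\end{itemize}
\end{theorem}

\begin{proof}
The limit is an equilibrium, so $w(t)\ne0$ for all $t$ by uniqueness. The assertions are invariant under linear changes of coordinates.

(a) Here $h(w)=\frac12\ip{Mw}w$ with $M$ positive definite. By \eqref{wform}, $M^{1/2}w$ follows the gradient flow of the semi-algebraic $C^1$ function $u\mapsto\frac12\|u\|^2-g(M^{1/2}u)$. Lemma \ref{known}(b) applies.

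(b) Let $g_0$ and $h_0$ be given by Lemma \ref{hom}. There is $c_0>0$ such that
\[
\dot w+w=\nabla g_0(\nabla h_0(w))+O(e^{-c_0t}\|w\|).
\]
Since $h_0$ is strongly convex, its conjugate $h_0^*$ is $C^1$. It is also semi-algebraic, homogeneous of degree two and positive outside the origin. Hence $\Psi:=g_0/h_0^*$ is a semi-algebraic $C^1$ function on $\R^{2n}\setminus\{0\}$. Put
\[
u=w/\sqrt{h_0(w)},\qquad\zeta=\nabla h_0(u).
\]
Euler's identity gives $\ip\zeta u=2$ and $\ip\zeta{\nabla g_0(\zeta)}=2g_0(\zeta)$. It follows that $h_0^*(\zeta)=1$, and we also have $\nabla h_0^*(\zeta)=u$. Consequently
\begin{equation}\label{udot}
\dot u=\frac{\dot w}{\sqrt{h_0(w)}}-\frac12\Big\langle\zeta,\frac{\dot w}{\sqrt{h_0(w)}}\Big\rangle u
=\nabla g_0(\zeta)-g_0(\zeta)u+O(e^{-c_0t})=\nabla\Psi(\zeta)+O(e^{-c_0t}).
\end{equation}

Below, $c$ and $C$ denote positive constants that may change from line to line. As $\nabla h_0$ is Lipschitz continuous and strongly monotone, $\zeta$ is locally Lipschitz continuous, and almost everywhere $\|\dot\zeta\|\le C\|\dot u\|$ and $\ip{\dot\zeta}{\dot u}\ge c\|\dot u\|^2$. With \eqref{udot} and Young's inequality this yields
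\[
\frac d{dt}\Psi(\zeta)\ge c\|\dot u\|^2-Ce^{-2c_0t}\qquad\text{for almost every }t.
\]
The curve $\zeta$ stays in the compact set $\{h_0^*=1\}$, so $\Psi(\zeta(t))$ has a finite limit $\Psi_\infty$. For a sufficiently large $C_3$, the function $\mathcal E(t)=\Psi_\infty-\Psi(\zeta(t))+C_3e^{-2c_0t}$ satisfies
\[
-\dot{\mathcal E}\ge c\big(\|\dot u\|+e^{-c_0t}\big)^2.
\]
It tends to zero and is therefore positive. By Lemma \ref{known}(a), by \eqref{udot}, and because $\theta\ge\frac12$, we have $\mathcal E^\theta\le C(\|\dot u\|+e^{-c_0t})$ for large $t$. Hence
\[
-\frac d{dt}\mathcal E^{1-\theta}\ge c\|\dot u\|
\]
for almost every large $t$, and $\dot u$ is integrable. The secant is a Lipschitz continuous function of $u\in\{h_0=1\}$, so it has finite length and converges.
\end{proof}

We finish by placing both results within the setting of \cite{bc}.

\begin{corollary}\label{cor}
Let $a=\frac14$, $b\in\{\frac34,\frac{37}{50}\}$ and $0<\gamma L\le\frac1{14}$. Then \eqref{param} holds, and the following statements are true:
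\begin{itemize}
\item[(a)] for $b=\frac34$, the examples of Theorems \ref{spiral} and \ref{univ} exist for every such $\gamma L$;
\item[(b)] for $b=\frac{37}{50}$, they exist if $\gamma L>\frac1{26}$. If $\gamma L<\frac1{26}$, then for every model pair, in every dimension, the secants of every nonconstant convergent trajectory have a limit.
\end{itemize}
In these examples all the hypotheses of \cite{bc} are satisfied, with \L{}ojasiewicz exponent $\frac12$.
\end{corollary}

\begin{proof}
The left-hand sides in \eqref{param} are at most $\frac34+\frac{13}4\gamma L+2(\gamma L)^2<1$ and $\frac{13}{32}+\frac7{32}\gamma L<b$, respectively. The two values of $b$ give $\kappa=0$ and $\kappa=\frac1{26}$. It remains to apply Theorems \ref{spiral}, \ref{univ} and \ref{pos}(a).
\end{proof}

\begin{remark}
The proof of Lemma \ref{shadow} also works for $a=0$, with $y=0$ and $\kappa=1$. The proof of Theorem \ref{pos} works in that case with $w=x-\ol x$ and the second block omitted. So for the system $\dot x+x=\prox_{\gamma f}(x-\gamma\nabla\Phi(x))$ of \cite{bc2} the corresponding threshold is $\gamma L=1$.

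We have not decided the cases $b=1$ and $\gamma L=|\kappa|$, nor the range $a+b>1$, $\gamma L<|\kappa|$. Theorem \ref{pos} also leaves open the behavior of trajectories that converge more slowly than exponentially when $\Phi$ is not quadratic.
\end{remark}

\end{document}
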